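# Stable Radar Waveform Recovery via Convex Semidefinite Relaxation with a Provable Anchor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A band-limited radar pulse can be sought from its ambiguity function (AF) by a semidefinite program that maximizes the correlation with an anchor. The existing guarantee for this program assumes a dual certificate, requires exact data, and does not show how to obtain a suitable anchor. This letter removes the three restrictions for pulses with independent uniform spectral phases and an unknown amplitude spectrum of bounded dynamic range. For a band of $S$ bins, a search of fixed size, $O(\log S)$ second-order cone programs and one semidefinite program recover the pulse with any prescribed probability below one. Adversarial noise of relative size $\epsilon\le\epsilon_0$ causes a relative error of at most $C\epsilon$, and *neither $\epsilon_0$ nor $C$ depends on $S$*. This error is of optimal order. The guarantee extends to $O(S\log S)$ random AF samples, and to white noise on the AF amplitudes at a fixed signal-to-noise ratio. For an arbitrary pulse, we replace the certificate by one injectivity condition, which is also necessary when the measured samples do not vanish.

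## I. Introduction

The range and Doppler resolution of a radar pulse $x\in\mathbb C^N$ is read from Woodward's ambiguity function (AF) [2],

$$A[\tau,f]=\Big|\sum_{n=0}^{N-1}x[n]\,\overline{x[n-\tau]}\,e^{-2\pi inf/N}\Big|^2, \tag{1}$$

where indices are taken modulo $N$. Four operations on the pulse are invisible in (1): a global phase (T1), a translation (T2), a reflection (T3) and a modulation (T4). Recovering $x$ up to these operations is a quartic phase retrieval problem.

Almost every band-limited pulse is determined by its AF [3], [4], but these uniqueness results do not control the effect of noise. Pinilla [1] proposed an anchored semidefinite relaxation for (1), following WaveMax [5], which concerns a fractional Fourier AF. Theorem 1 of [1] proves exactness on noiseless data under restricted injectivity (A1), an approximate dual certificate (A2), and alignment of the anchor (A3). Condition (A1) is tested numerically, no certificate is constructed, and the anchor comes from a heuristic. The later theorems for frequency-resolved optical gating [6] are conditional in the same way, although [6] observes that alignment follows from choosing the nearest trivial copy of the pulse. Unconditional guarantees for anchored programs [7]–[9] rely on independent random measurements, whereas the functionals in (1) are deterministic.

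This letter gives a guarantee for the whole path from noisy data to the pulse. It contributes (i) a deterministic stability theorem without (A2) or (A3), together with a converse (Theorem 1); (ii) bandwidth-independent bounds on its constants for random-phase pulses (Theorem 2); (iii) the main result, an anchor computed from noisy data with no accumulation of error, and hence stable recovery (Theorem 3); and (iv) extensions to incomplete AFs and white noise. To our knowledge, no earlier method for (1) is proved to tolerate a noise level independent of the bandwidth.

Several ideas are borrowed. The summed one-sided noise constraint is that of anchored regression [8], [9]. The anchor uses the triangular structure of a band-limited AF [3], [4] and the principle of frequency marching [10], with long strides as in [11]. Each stride is an $\ell_1$ Gauss–Newton step in the spirit of [12].

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The product $\odot$, the positive part $(\cdot)_+$, and exponentials and quotients of vectors act entrywise. Constants $C$ may change from line to line and depend only on the dynamic range $\Lambda$ of Section II-B. Constants $C_\gamma$ also depend on a failure probability $\gamma$.

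## II. Problem Formulation

As in [1], let $N=2S$ and let the pulse occupy a known band of $S$ consecutive bins, with unitary DFT coefficients $c=(c_0,\dots,c_{S-1})$. Write $\omega=e^{2\pi i\tau/N}$ and take $-S<f\le S$. For a Hermitian $S\times S$ matrix $W$, put $\mathcal B(W)[\tau,f]=\sum_kW[k+f,k]\,\omega^k$, where entries outside the matrix are zero. Each sample has the form $\operatorname{tr}(BW)$ with $\|B\|\le1$. Substitution in (1) and Parseval's identity give

$$A=|\mathcal B(cc^H)|^2,\qquad \frac1N\sum_{\tau,f}|\mathcal B(W)[\tau,f]|^2=\|W\|_F^2. \tag{2}$$

Let $\mathcal T(c)$ be the set of vectors $(e^{i(\alpha+\beta k)}c_k)_k$ and $(e^{i(\alpha+\beta k)}c_{S-1-k})_k$ with $\alpha,\beta\in\mathbb R$. The error of an estimate $W$ is

$$\operatorname{dist}(W,c)=\min_{q\in\mathcal T(c)}\|W-qq^H\|_F .$$

The angle $\theta\in[0,\pi/2]$ of a unit anchor $\hat c$ is defined by $\cos\theta=\max_{q\in\mathcal T(c)}|\hat c^Hq|/\|c\|$.

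### A. Convex Program and Recovery Guarantees

Give the measured pairs $j=(\tau,f)$ weights $\mu_j>0$, and write $\|y\|_\mu=\sum_j\mu_j|y_j|$. From noisy data $\tilde A$ we solve

$$\underset{W\succeq0}{\text{maximize}}\ \ \hat c^HW\hat c\quad\text{subject to}\quad \big\|(|\mathcal B(W)|^2-\tilde A)_+\big\|_\mu\le\eta,\quad \operatorname{tr}W\le\bar t. \tag{P}$$

For exact data that include the origin, the choice $\eta=0$, $\bar t=\|c\|^2$ gives the program of [1].

In this subsection $c$ has at least two nonzero entries and, by homogeneity, $\|c\|=1$. Let $D=\operatorname{diag}(k-\sum_ll|c_l|^2)_k$. The direction of translation is $d=iDc$, and $c^Hd=0$. Define

$$\mathcal J(Z)=2\operatorname{Re}\big(\overline{\mathcal B(cc^H)}\odot\mathcal B(Z)\big),\qquad T=\{h: c^Hh=0,\ \operatorname{Re}d^Hh=0\},$$

$$\kappa=\min_{h\in T,\ \|h\|=1}\big\|(\mathcal J(ch^H+hc^H))_+\big\|_\mu,$$

$$\chi=\max\Big\{1,\max_{\|Z\|_*\le1}\|\mathcal J(Z)\|_\mu\Big\},\qquad \varrho=\frac{\|D^2c\|}{\|Dc\|^2}.$$

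Then $\kappa\le2\chi$ and $\varrho\ge1$. Translation and reflection change the samples of $\mathcal B$ only by unimodular factors and conjugation, so these constants are the same throughout $\mathcal T(c)$.

**Theorem 1.** *(a) Assume $\kappa>0$, $\|\tilde A-A\|_\mu\le\eta\le1$ and $1\le\bar t\le1+\eta$. For every anchor with $\sin\theta\le\kappa/(10\chi)$, every solution of (P) satisfies*

$$\operatorname{dist}(W,c)\le18\,(\chi/\kappa+\varrho)\,\eta .$$

*For $\eta=0$ the solution is unique.*

*(b) Assume $\kappa=0$ and $A>0$ at all measured pairs with $f\ne S$. Then there are anchors arbitrarily close to $c$ for which no $qq^H$, $q\in\mathcal T(c)$, solves the noiseless program.*

*Proof.* (a) Replace $c$ by a member of $\mathcal T(c)$ best aligned with $\hat c$. Stationarity under translation gives $\hat c=\cos\theta\,c+\sin\theta\,q$ for a unit $q\in T$. Write a solution as

$$W=(1-t)cc^H+ch^H+hc^H+Z,\qquad h=h_T+\beta d,$$

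with $h_T\in T$, $\beta\in\mathbb R$, $Z\succeq0$ and $Zc=0$. The trace constraint gives $0\le\operatorname{tr}Z\le s:=t+\eta$.

By convexity, $|\mathcal B(W)|^2\ge A+\mathcal J(W-cc^H)$, so $\|(\mathcal J(W-cc^H))_+\|_\mu\le2\eta$. Since $\mathcal J(cd^H+dc^H)=0$ and $\mathcal J(cc^H)\ge0$, this implies

$$\kappa\|h_T\|\le2\eta+2\chi s .$$

The matrix $cc^H$ is feasible. Using $\cos2\theta\ge0.92$ and $\sin2\theta\le\kappa/(5\chi)$, optimality gives

$$0\le-t\cos^2\theta+\sin2\theta\,\|h_T\|+s\sin^2\theta\le-0.52\,s+1.4\,\eta .$$

Hence $s\le3\eta$, $|t|\le3\eta$ and $\|h_T\|\le8\chi\eta/\kappa$. Positive semidefiniteness gives $\beta^2\|d\|^2\le\|h\|^2\le(1-t)\operatorname{tr}Z\le6\eta$.

By Taylor's formula, the lift of $e^{i\beta D}c$ differs from $cc^H+\beta(cd^H+dc^H)$ by at most $2\beta^2\|D^2c\|\le12\varrho\eta$ in Frobenius norm. Therefore

$$\operatorname{dist}(W,c)\le|t|+\operatorname{tr}Z+\sqrt2\|h_T\|+12\varrho\eta,$$

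which proves the bound. If $\eta=0$, then $t$, $h$ and $Z$ vanish.

(b) Take a unit $h\in T$ with $\mathcal J(ch^H+hc^H)\le0$ on the measured pairs, and let $\hat c=\cos\theta\,c+\sin\theta\,h$. The lifts of $\mathcal T(c)$ form a compact smooth curve, and $\hat c\hat c^H-cc^H$ is normal to it at $cc^H$. For small $\theta>0$, the nearest lift to $\hat c\hat c^H$ is thus $cc^H$, so no lift has objective above $\cos^2\theta$.

Because the measured samples with $f\neq S$ are positive, $(1-Ms^2)(c+sh)(c+sh)^H$ is feasible for a large fixed $M$ and all small $s>0$. Its objective is $\cos^2\theta+s\sin2\theta+O(s^2)$, which is larger. ∎

For the complete AF we take $\mu_j=1/N$. Then (2) gives $\chi\le2$. It also shows that the entries of $\mathcal J(ch^H+hc^H)$ sum to zero for $h\in T$, so

$$\|(\mathcal J(ch^H+hc^H))_+\|_\mu=\tfrac12\|\mathcal J(ch^H+hc^H)\|_\mu. \tag{3}$$

Thus $\kappa>0$ means that translation is the only null direction, which is what [1, Table I] observes numerically.

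### B. Random-Phase Pulses

From now on, the moduli $|c_k|\in[1,\Lambda]$ are arbitrary, deterministic and unknown, and the phases are independent and uniform. The experiments of [1] use phases of this kind.

The outer Doppler rows involve only the two ends of the band. At a *scale* $2\le L\le S-1$, let $z=(u,v)$ with $u_j=\bar c_j$ and $v_j=c_{S-1-j}$ for $0\le j<L$. Define

$$P[a,b](n,\omega)=L^{-1/2}\sum_{j=0}^na_jb_{n-j}\,\omega^j\quad(0\le n<L),\qquad F=|P|^2 .$$

Then $F(z)(n,\omega)=A[\tau,S-1-n]/L$. We write $\tilde F$ for the same array formed from $\tilde A$.

For arrays, $\|\cdot\|_p$ is the $L^p$ norm under the uniform probability on $\{n<L,\ \omega^N=1\}$. For vectors, put $w_j=1-j/L$ and

$$|h|_0^2=\frac1L\sum_j|h_j|^2,\qquad |h|_w^2=\frac1L\sum_jw_j|h_j|^2 .$$

For pairs, the squared norms are added. Parseval's identity gives

$$\|P[a,b]\|_2=\|P[b,a]\|_2\le\min\{|a|_0|b|_0,\ |a|_w\max_k|b_k|\}. \tag{4}$$

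Let $\Gamma$ be the real space of pairs $g=\big((\rho+i\alpha+i\beta j)_j,\ (-\rho+i\alpha'+i\beta j)_j\big)$. Multiplying a pair by $e^g$ does not change $F$. For a relative perturbation $\Phi=(\phi,\psi)$, set

$$\dot P_\Phi=P[u\odot\phi,v]+P[u,v\odot\psi],\qquad y_\Phi=F'(z)(z\odot\Phi)=2\operatorname{Re}\big(\overline{P[z]}\,\dot P_\Phi\big).$$

The array $y_\Phi$ is unchanged when $z$ is replaced by $e^g\odot z$.

**Lemma 1.** *Let $L\ge32$ and $0<t\le1$. With probability at least $1-C/(t^4L)$, every $\Phi$ satisfies*

$$\|y_\Phi\|_2^2\ge\tfrac1{64}\min_{g\in\Gamma}|\Phi-g|_w^2-t\,|\Phi|_0^2 .$$

*Proof.* Put $f=S-1-n$, $\zeta_{n,j}=\phi_j+\psi_{n-j}$ and $m_{n,\ell,j}=c_j\bar c_{j+f}\bar c_{j+\ell}c_{j+f+\ell}$. Keeping the positive frequencies of each row of $y_\Phi$ gives

$$L^3\|y_\Phi\|_2^2\ge\sum_{n<L}\sum_{\ell=1}^n\Big|\sum_{j=0}^{n-\ell}m_{n,\ell,j}\,(\zeta_{n,j+\ell}+\bar\zeta_{n,j})\Big|^2 .$$

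We expand the squares and treat the two kinds of terms separately.

*Diagonal terms.* Their sum is unchanged by adding an element of $\Gamma$ to $\Phi$, so assume here that $\Phi\perp\Gamma$ for $|\cdot|_w$. Since $|m|\ge1$, separating real and imaginary parts bounds the sum below by

$$\sum_n\sum_{j<j'}|\zeta_{n,j'}+\bar\zeta_{n,j}|^2\ge\sum_n(n-1)_+\min_{\sigma_n\in\mathbb R}\sum_j|\zeta_{n,j}-i\sigma_n|^2. \tag{5}$$

We claim that, for all real $\sigma_n$,

$$\sum_{j+k<L}|\phi_j+\psi_k-i\sigma_{j+k}|^2\ge\tfrac12L^2|\Phi|_w^2. \tag{6}$$

The argument is the three-particle computation for Kac's walk [13]. Let $(j,k,l)$ be uniform on the nonnegative solutions of $j+k+l=L-1$, so that each marginal is proportional to $w$. The self-adjoint operator

$$p\mapsto\mathbb E[p(k)\mid j]=\frac1{L-j}\sum_{k<L-j}p(k)$$

preserves polynomials of degree $\nu$ and multiplies their leading coefficient by $\lambda_\nu=(-1)^\nu/(\nu+1)$. Its eigenfunctions are therefore the orthonormal polynomials. Expanding real functions $p,q,r$ in them gives

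$$\mathbb E\big(p(j)+q(k)+r(l)\big)^2=\sum_\nu\big[(1-\lambda_\nu)(p_\nu^2+q_\nu^2+r_\nu^2)+\lambda_\nu(p_\nu+q_\nu+r_\nu)^2\big].$$

For $\nu\ge2$ we have $-\frac14\le\lambda_\nu\le\frac13$, so the bracket is at least $\frac12(p_\nu^2+q_\nu^2)$. For the real parts in (6), $r=0$, and $\Phi\perp\Gamma$ gives $p_0=q_0$. For the imaginary parts, it gives $p_0=q_0=p_1+q_1=0$. In both cases the same bound holds for $\nu=0,1$, which proves (6).

Take $\sigma_n=0$ for $n<\lfloor L/8\rfloor$ and the minimizers in (5) otherwise. The first rows contribute to (6) at most

$$2\sum_j(L/8-j)_+(|\phi_j|^2+|\psi_j|^2)\le\tfrac14L^2|\Phi|_w^2 .$$

The other rows have $n-1\ge L/16$. Hence (5) is at least $L^3|\Phi|_w^2/64$.

*Off-diagonal terms.* These are indexed by tuples $Q=(f,\ell,j,j')$ with $j\ne j'$, each coordinate taking at most $L$ values. Call the eight numbers in $\{j,j'\}+\{0,f\}+\{0,\ell\}$ the *vertices* of $Q$. Attach $\phi_k$ to position $k$ and $\psi_k$ to position $S-1-k$.

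The sum splits into 16 bilinear forms in $\phi,\psi$ and their conjugates. In the matrix $G$ of one form, each $Q$ adds $m_{n,\ell,j}\bar m_{n,\ell,j'}$ to the entry indexed by two prescribed vertices of $Q$. It suffices to show that $\|G\|\le tL^2/16$ with the stated probability. Write $G=G_1+G_2$, where $G_1$ collects the $O(L^3)$ tuples with a repeated vertex.

The exponents of the phases in $m_{n,\ell,j}\bar m_{n,\ell,j'}$ are the coefficients of

$$(X^f-1)(X^\ell-1)(X^j-X^{j'}).$$

This polynomial determines $\min(j,j')$ and the multiset $\{f,\ell,|j-j'|\}$. Each monomial thus arises from a bounded number of tuples, and $\mathbb E\|G_1\|_F^2\le CL^3$.

For $G_2$ we count terms in a trace, an elementary counterpart of the flattening bounds in [14]. A nonzero term of $\mathbb E\operatorname{tr}(G_2G_2^H)^2$ comes from tuples $Q_1,\dots,Q_4$ such that consecutive tuples share a vertex and every vertex of each tuple belongs to another tuple. Fix one of the boundedly many patterns of coincidences.

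Regard the vertices as linear forms in $(f,\ell,j,j')$. Let $U_a$ be the forms of $Q_a$ tied to an earlier tuple, and $V_a$ those tied to a later one. Choosing the tuples in increasing and then in decreasing order bounds the number of terms by both $L^{\sum_a(4-\operatorname{rank}U_a)}$ and $L^{\sum_a(4-\operatorname{rank}V_a)}$.

The eight forms are the vertices of a cube in homogeneous coordinates. Any three are independent and any five have rank four. Since $U_a\cup V_a$ contains all eight, $\operatorname{rank}U_a+\operatorname{rank}V_a\ge4$. The sum is at least 5 for $a=2,3$, where both sets are nonempty. The two exponents therefore add up to at most $32-18=14$, so $\mathbb E\|G_2\|^4\le CL^7$. Markov's inequality for $G_1$ and $G_2$ completes the proof. ∎

The next lemma passes from $L^2$ to $L^1$ without a logarithmic loss.

**Lemma 2.** *Let $0<\delta\le1$. With probability at least $1-C/(\delta L)$, every $\Phi$ satisfies*

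$$\|y_\Phi\|_2^7\le C\delta^{-3/5}\,\|y_\Phi\|_1\,\big(|\Phi|_w+\sqrt\delta\,|\Phi|_0\big)^6 .$$

*Proof.* We may assume $\delta L\ge1$. Hölder's inequality gives $\|y_\Phi\|_2^7\le\|y_\Phi\|_1\|y_\Phi\|_{12/5}^6$ and $\|y_\Phi\|_{12/5}\le2\|P[z]\|_{60}\|\dot P_\Phi\|_{5/2}$. We bound the last two norms.

*Step 1: the norm of $P[z]$.* Expand $\mathbb E|P[z](n,\omega)|^{60}|P[z](n',\omega')|^{60}$, and view each factor $\bar c_jc_{j+f}$, or its conjugate, as a directed edge. A nonzero term is a multigraph with 120 edges, no loops, and equal in- and out-degrees. It has $k\le60$ components, and at most $CL^k$ terms have $k$ components. The expectation is therefore at most $C$.

If $n\ne n'$ and $k=60$, every component consists of two opposite edges from the same row. Such terms cancel in the covariance, which is thus at most $C/L$. The pairs with $n=n'$ form a fraction $1/L$ of all pairs. So $\|P[z]\|_{60}^{60}$ has mean at most $C$ and variance at most $C/L$, and $\|P[z]\|_{60}\le C$ with probability at least $1-C/L$.

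*Step 2: a uniform bound on $M$ rows.* For $M\le L$ and $h\in\mathbb C^M$, let $V_h(n,\omega)=\sum_{j\le n}h_jv_{n-j}\omega^j$, $n<M$, with norms averaged over these $M$ rows. We show that, with probability at least $1-Ce^{-M^{2/3}}$,

$$\|V_h\|_{5/2}\le C\|h\|\quad\text{for all }h. \tag{7}$$

First let $\omega$ range over the whole circle. For an integer $K\le\lceil M^{1/3}\rceil$, consider the norm

$$\|V\|_{(K)}=\inf_{V=X+Y}\big(\|X\|_4+\sqrt K\|Y\|_2\big).$$

For a fixed unit $h$, $\mathbb E\|V_h\|_{(K)}\le\mathbb E\|V_h\|_4\le C$. As a function of $v$, this norm is convex and $\sqrt{K/M}$-Lipschitz.

Talagrand's inequality [15, Thm. 2.1.13] states that a convex 1-Lipschitz function of independent complex variables bounded by $\Lambda$ exceeds its mean by $s$ with probability at most $Ce^{-s^2/C}$. Hence $\|V_h\|_{(K)}\le C$ except with probability $Ce^{-10M/K}$.

Split the indices into $K$ intervals of length at most $2M/K$. The unit sphere on each interval has a $\frac12$-net of size at most $5^{4M/K}\le e^{7M/K}$. A union bound over nets, intervals and $K$ gives, with the probability claimed, $\|V_h\|_{(K)}\le C\|h\|$ whenever $h$ is supported on one interval.

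Now split a unit vector as $h=\sum_ah_a$ along the intervals, and write $V_{h_a}=X_a+Y_a$ accordingly. Project $X_a$ and $Y_a$ onto the frequencies in the $a$th interval. These projections fix $V_{h_a}$, are mutually orthogonal, and are uniformly bounded on $L^4$ by the theorem of M. Riesz. Summing gives

$$V_h=X+Y,\qquad \|X\|_4\le C\sqrt K,\qquad\|Y\|_2\le C/\sqrt K .$$

The rows of $X$ and $Y$ are polynomials of degree below $M\le N/2$, so these two norms are the same on the grid $\omega^N=1$.

The fraction of the grid where $|V_h|>s$ is thus at most $C(K^2s^{-4}+K^{-1}s^{-2})$. For $1\le s\le\Lambda\sqrt M$, the choice $K=\lceil(s/\Lambda)^{2/3}\rceil$ bounds it by $Cs^{-8/3}$. For larger $s$ it is zero. Since $5/2<8/3$, (7) follows.

*Step 3: weights.* Let $M_a=\min(L,2^a\lceil\delta L\rceil)$ for $a=0,1,\dots$ until $L$ is reached, and let $M_{-1}=0$. Then (7) holds for all $M_a$ except with probability $C/(\delta L)$. Let $h^{(a)}$ be the restriction of $h\in\mathbb C^L$ to $M_{a-1}<L-j\le M_a$.

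The array $P[h^{(a)},v]$ is supported on the last $M_a$ rows, where (7) applies after a shift of indices. Therefore

$$\|P[h^{(a)},v]\|_{5/2}\le C(M_a/L)^{2/5}|h^{(a)}|_0\le C(M_a/L)^{-1/10}\big(|h|_w+\sqrt\delta|h|_0\big).$$

Sum over $a$, and repeat the argument with $u$ in place of $v$. This gives $\|\dot P_\Phi\|_{5/2}\le C\delta^{-1/10}(|\Phi|_w+\sqrt\delta|\Phi|_0)$. ∎

**Theorem 2.** *For the complete AF, with probability at least $1-C/S$, the pulse $c/\|c\|$ has $\kappa\ge1/C$, $\chi\le2$ and $\varrho\le C$.*

*Proof.* We may assume $S>32$. The bound on $\varrho$ follows from $\|D\|\le S$ and $\|Dc\|^2\ge\Lambda^{-2}\|c\|^2(S^2-1)/12$.

For $\kappa$, take $L=S-1$ and $h\in T$. Put $\varphi=h/c$, $\phi_j=\bar\varphi_j$, $\psi_j=\varphi_{L-j}$ and $\Delta=\min_{g\in\Gamma}|\Phi-g|_w$. Then

$$L^2\Delta^2=\sum_{j=0}^L\big[(L-j)|\varphi_j-p_j|^2+j\,|\varphi_j-p'_j|^2\big]$$

for some $p_j=\rho-i\alpha-i\beta j$ and $p_j'=-\rho+i\alpha'+i\beta(L-j)$. The difference $p_j-p'_j$ is constant, and the middle third of the sum bounds its modulus by $C\Delta$. Hence $\|\varphi-(p+p')/2\|\le C\sqrt L\,\Delta$.

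The vector $c\odot(p+p')/2$ lies in the real span of $ic$ and $d$, to which $h$ is orthogonal. So $\|h\|\le C\sqrt L\,\Delta$, while $|\Phi|_0\le\sqrt{2/L}\,\|h\|$. Lemma 1 with a small fixed $t$, followed by Lemma 2 with $\delta=1$, gives $\|y_\Phi\|_1\ge\|h\|/(C\sqrt L)$.

The derivative of $A$ along $h$ equals $Ly_\Phi$ on the rows $1\le f<S$. Its $\mu$-norm is therefore at least $L^2\|y_\Phi\|_1\ge\|c\|^3\|h\|/C$. Normalizing $c$ and using (3) gives $\kappa\ge1/C$. ∎

On this event, (P) is stable for all anchors within a fixed angle at once. The anchor may therefore be computed from the same noisy data.

## III. The Recovery Algorithm

The algorithm has three steps. An initialization finds a fixed number of coefficients at both ends of the band. Convex marching steps extend them across the band. The result is then used as the anchor of (P).

To *balance* a pair $(a,b)$ is to replace it by $(sa,b/s)$, with $s>0$ chosen so that the two norms $|\cdot|_w$ agree. A balanced pair $\hat z$ is *$\delta$-accurate* at scale $L$ if $|\hat z-e^g\odot z|_w\le\delta$ for some $g\in\Gamma$. Reflecting $c$ replaces $z$ by $z^R=(\bar v,\bar u)$.

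### A. Initialization

Work at a fixed scale $L_0$. Let $\mathcal K$ be the compact set of pairs whose entries have moduli in $[1,\Lambda]$.

**Lemma 3.** *Let $\delta,\gamma\in(0,1)$, $L_0\ge5$ and $S\ge2L_0$. There are a finite set $\mathcal N\subset\mathcal K$ and a number $r_\ast>0$, depending only on $\Lambda,\delta,\gamma,L_0$, for which the following holds with probability at least $1-\gamma/3$. Whenever $\|\tilde F-F(z)\|_1\le r_\ast$, balancing a minimizer of $\|\tilde F-F(\cdot)\|_1$ over $\mathcal N$ gives a $\delta$-accurate pair for $c$ or for its reflection.*

*Proof.* We first show that, almost surely, $F(z')=F(z)$ with $z'\in\mathcal K$ forces $z'=e^g\odot z$ or $z'=e^g\odot z^R$ for some $g\in\Gamma$.

Row 0 gives $|u_0'v_0'|=|u_0v_0|$, so we may divide each of the four vectors by its first entry. Put $b_j=\bar v_j$, $r_j=u_j/b_j$ and $\vartheta_j=\arg r_j$. Almost surely, $2\pi,\vartheta_1,\dots,\vartheta_{L_0-1}$ are linearly independent over $\mathbb Q$.

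Row 1 gives $u_1b_1$ and $|u_1|^2+|b_1|^2$. After reflecting $z'$ if necessary and applying a linear phase, we have $u_1'=u_1$ and $b_1'=b_1$. The coefficient of $\omega^{n-k}$ in row $n$ of $L_0F(z)$ is

$$\sum_{j=0}^k\overline{u_jb_{k-j}}\;u_{n-k+j}b_{n-j}.$$

The case $k=0$ gives $u_n'=s_nu_n$ and $b_n'=b_n/s_n$, with $s_0=s_1=1$. For $k=1,2$, passing to $z'$ multiplies the last term by $\bar s_ks_n/s_{n-k}$, divides the first term by that number, and preserves any middle term. Solving the resulting quadratic equations gives, for $n\ge2$,

$$\frac{s_n}{s_{n-1}}=\Big(\frac{r_{n-1}}{\bar r_1r_n}\Big)^{e_n},\qquad \frac{\bar s_2s_n}{s_{n-2}}=\Big(\frac{r_{n-2}}{\bar r_2r_n}\Big)^{e_n'},\qquad e_n,e_n'\in\{0,1\}. \tag{8}$$

Taking arguments for $n\ge4$ yields, modulo $2\pi$,

$$-e_2(2\vartheta_1-\vartheta_2)+e_{n-1}(\vartheta_1+\vartheta_{n-2}-\vartheta_{n-1})+e_n(\vartheta_1+\vartheta_{n-1}-\vartheta_n)=e_n'(\vartheta_2+\vartheta_{n-2}-\vartheta_n).$$

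The coefficients of $\vartheta_n$, $\vartheta_{n-1}$ and $\vartheta_1$ show that $e_n'=e_n=e_{n-1}=e_2$. If $e_2=0$, then $z'=z$. If $e_2=1$, the first relation in (8) gives $s_n=r_1/(\bar r_1^{\,n-1}r_n)$, and the second at $n=4$ gives $|r_1|=1$. Thus $u_n'=r_1^n\bar v_n$ and $v_n'=r_1^n\bar u_n$, as required.

Now let $U_\nu$ be the set of $z\in\mathcal K$ with the following property: if $z'\in\mathcal K$ and all Fourier coefficients of $F(z')-F(z)$ have modulus at most $\nu$, then $z'$ is at $|\cdot|_w$-distance less than $\delta/\Lambda$ from some $e^g\odot z$ or $e^g\odot z^R$. These sets do not depend on $S$. By compactness they are open in $\mathcal K$, and as $\nu\downarrow0$ they increase to a set containing every $z$ with the uniqueness just proved.

By Fatou's lemma, $\mathbb P(z\in U_\nu)$ is lower semicontinuous in the moduli of $z$. The open sets of moduli on which it exceeds $1-\gamma/3$ therefore cover the compact cube $[1,\Lambda]^{2L_0}$, and one $\nu$ serves for all moduli.

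Let $r_\ast=\nu/(3L_0)$, and choose $\mathcal N$ so that $F(\mathcal N)$ is $r_\ast$-dense in $F(\mathcal K)$ in the supremum norm on the circle. A minimizer $z'$ then has $\|F(z')-F(z)\|_1\le3r_\ast$, which bounds every Fourier coefficient by $\nu$. Balancing multiplies the error by at most $\sqrt\Lambda$. ∎

### B. Convex Marching Steps

Given $\hat z$ at scale $L_-$, put $L=\min(L_-+\lceil\delta L_-\rceil,\,S-1)$. Set the last $\lceil\delta L_-\rceil$ entries of both vectors to zero, and pad them with zeros to length $L$. Call the result $z^0$, and solve the second-order cone program

$$\underset{h\in\mathcal H}{\text{minimize}}\ \|\tilde F-F(z^0)-F'(z^0)h\|_1,\qquad \mathcal H=\{h:|h|_w\le R\delta,\ |h|_0\le R\sqrt\delta\}. \tag{9}$$

The new estimate is $z^0+h$, balanced. The next result shows that this step enlarges the scale and keeps the same accuracy.

**Proposition 1.** *There are $R$ and $\delta_0>0$, depending only on $\Lambda$, with the following property. Let $\delta\le\delta_0$ and $L_-\ge1/\delta$. At scale $L$, suppose that $\|\tilde F-F(z)\|_1\le\delta^2$ and that the inequalities of Lemma 1, with $t=\delta^2$, and Lemma 2 hold. If $\hat z$ is $\delta$-accurate at scale $L_-$, then the new estimate is $\delta$-accurate at scale $L$. It suffices to solve (9) to within $\delta^2$ of its optimal value.*

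*Proof.* Let $z_\star=e^g\odot z$ be the copy that $\hat z$ approximates, extended to scale $L$. Balance and $1/\sqrt2\le|u|_w,|v|_w\le\Lambda$ imply $e^{|\rho|}\le3\Lambda$. So the entries of $z_\star$ have moduli in $[1/C,C]$.

On the retained indices, the old weights are at least $\delta$ and $L-j\le2(L_--j)$. There are at most $4\delta L$ other indices, each of new weight at most $4\delta$. Hence $z_\star-z^0\in\mathcal H$ for a suitable $R=R(\Lambda)$.

We next show that

$$\|F(b+h)-F(b)-F'(b)h\|_1\le C\delta^{7/4}\qquad\text{for }b\in\{z_\star,z^0\},\ h\in2\mathcal H. \tag{10}$$

The remainder equals $2\operatorname{Re}(\overline{P[b]}P[h])+|P'[b]h+P[h]|^2$. By (4), the arrays $P[h]$, $P'[b]h$ and $P[z^0]-P[z_\star]$ have $L^2$ norm at most $C\delta$. Up to $C\delta^2$, it remains to bound $\|P[z_\star]P[h]\|_1$.

Every row of $P[z_\star]$ has mean square at most $C$, and $L^{-1}\sum_nw_n^{-1/2}\le2$. For $j+k<L$, one of $w_j,w_k$ is at least $\frac12$, so $w_{j+k}^{1/2}\le2(w_j^{1/2}w_k+w_jw_k^{1/2})$. Writing $h=(h',h'')$, the Cauchy–Schwarz inequality gives

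$$\|P[z_\star]P[h]\|_1^2\le\frac C{L^2}\sum_{j+k<L}w_{j+k}^{1/2}|h_j'|^2|h_k''|^2\le C|h|_0|h|_w^3\le C\delta^{7/2}.$$

This proves (10).

The feasible point $z_\star-z^0$ has value at most $C\delta^{7/4}$ in (9), and hence so does the computed $h$. Apply (10) first at $z^0$ and then at $z_\star$. For $\Phi=(z^0+h-z_\star)/z_\star$ we obtain

$$\|y_\Phi\|_1\le C\delta^{7/4},\qquad|\Phi|_w+\sqrt\delta|\Phi|_0\le C\delta .$$

Lemma 2 gives $\|y_\Phi\|_2^7\le C\delta^{7.15}$. Lemma 1 then gives $g'\in\Gamma$ with $|\Phi-g'|_w\le C\delta^{1.02}$.

Since $g'$ is affine in the index, its entries are bounded by $C|g'|_w\le C\delta$. Thus $e^{g'}=1+g'+O(\delta^2)$ entrywise, and

$$|z^0+h-e^{g'}\odot z_\star|_w\le C\delta^{1.02}.$$

Both components of $z^0+h$ have weighted norm in $[1/C,C]$, so balancing costs only a factor $C$. Finally, $C\delta^{1.02}\le\delta$ when $\delta_0$ is small. ∎

### C. Recovery from the Anchor

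> **Algorithm 1.** Input: $\tilde A$ and a noise bound $\epsilon$.
> 1. At scale $L_0$, minimize $\|\tilde F-F(\cdot)\|_1$ over $\mathcal N$ and balance.
> 2. Repeat the marching step (9) until $L=S-1$, obtaining $(\hat u,\hat v)$.
> 3. Set the last $\lceil\delta L\rceil$ entries of $\hat u$ to zero, append a zero, conjugate and normalize. This is $\hat c$.
> 4. Return a solution $\hat W$ of (P) with $\mu_j=1/N$, $\bar t=(\tilde A[0,0]/(1-\epsilon))^{1/2}$ and $\eta=2\epsilon\bar t^{\,2}$.

Say that $\tilde A$ has *relative error $\epsilon$* on a set of samples if $\sum|\tilde A-A|\le\epsilon\sum A$ over that set.

**Theorem 3 (main result).** *For every $\Lambda\ge1$ and $\gamma\in(0,1)$, there are $\epsilon_0>0$, $S_0$ and parameters of Algorithm 1, all independent of $S$, such that the following holds with probability at least $1-\gamma$ when $S\ge S_0$. Let $0\le\epsilon\le\epsilon_0$, and let $\tilde A$ be any real array that has*

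- *(N1) relative error $\epsilon$ on the whole grid and at the origin;*
- *(N2) relative error $\epsilon_0$ on each Doppler strip $S-L\le f<S$, $1\le L<S$.*

*Then Algorithm 1 makes at most $C\log S$ marching steps and returns*

$$\operatorname{dist}(\hat W,c)\le C\epsilon\,\|c\|^2,$$

*where $C$ depends only on $\Lambda$. In particular, recovery from exact data is exact.*

*Proof.* Fix $\delta\le\delta_0$, to be taken small in terms of $\Lambda$ alone. The scales are deterministic and, except for the last, grow by a factor of at least $1+\delta$. This gives the step count.

The probability that Lemma 1 with $t=\delta^2$ or Lemma 2 fails at some scale, for $c$ or its reflection, is at most $C\delta^{-9}/L_0$. Choose $L_0\ge\max(32,1/\delta)$ to make this at most $\gamma/3$. Take $\mathcal N$ and $r_\ast$ from Lemma 3. Choose $S_0\ge2L_0$ so that Theorem 2 fails with probability at most $\gamma/3$. None of these events involves $\tilde A$.

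Put $\epsilon_0=\Lambda^{-4}\min(r_\ast,\delta^2,1/8)$. By (N2), $\|\tilde F-F(z)\|_1\le\Lambda^4\epsilon_0$ at every scale. After reflecting $c$ if necessary, Lemma 3 and Proposition 1 make the estimate $\delta$-accurate at every scale.

At the last scale, the retained weights are at least $\delta$, and at most $C\delta S$ entries are discarded. Before normalization, the anchor is therefore within $C\sqrt{\delta S}$ of $e^\rho q$, where $q\in\mathcal T(c)$ and $e^{|\rho|}\le3\Lambda$. So $\sin\theta\le C\sqrt\delta$. By Theorem 2, this is at most $\kappa/(10\chi)$ when $\delta$ is small.

Finally, rescale to $\|c\|=1$. Then (N1) and (2) give $1\le\bar t\le1+2\epsilon\le1+\eta$ and $\|\tilde A-A\|_\mu\le\epsilon\le\eta\le8\epsilon\le1$. Theorem 1 applies. ∎

The noise may be chosen with full knowledge of the pulse. For example, (N1) and (N2) hold whenever $|\tilde A-A|\le\epsilon A$ entrywise.

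The order $\epsilon$ cannot be improved. The exact AF of $\sqrt{1+\epsilon/3}\,c$ is an admissible noisy AF of $c$, and the two lifted orbits are $\epsilon\|c\|^2/3$ apart.

## IV. Incomplete and Noisy AF

*Incomplete AF:* The algorithm needs only a small part of the $4S^2$ samples.

**Corollary 1.** *In Theorem 3, take $\epsilon_0\le\gamma/16$ and let $\tilde A$ be independent of the sampling below. Then $C_\gamma S\log S$ nonadaptively chosen samples of $\tilde A$ give $\operatorname{dist}(\hat W,c)\le C_\gamma\epsilon\|c\|^2$ with probability at least $1-2\gamma$.*

*Proof.* We use symmetrization and contraction [16, Lemma 6.3 and Thm. 4.12]. Let $(\ell_j,\zeta_j)$ be independent and identically distributed, where $\ell_j$ is a real linear functional and $\zeta_j$ is a 1-Lipschitz function vanishing at zero. With independent signs $\varepsilon_j$,

$$\mathbb E\sup_h\Big|\frac1m\sum_{j=1}^m\zeta_j(\ell_j(h))-\mathbb E\zeta_1(\ell_1(h))\Big|\le\frac4m\,\mathbb E\sup_h\Big|\sum_{j=1}^m\varepsilon_j\ell_j(h)\Big|. \tag{11}$$

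The initialization reads $L_0N$ samples. At scale $L$, replace the norm in (9) by an average over $m_L=\lceil M\sqrt{LS}\rceil$ fresh uniform samples of the strip.

Condition on the success of the earlier steps. The functional $h\mapsto(F'(z^0)h)(n,\omega)$ has norm at most $2|z^0|_0|P[z^0](n,\omega)|$, whose mean square is at most $C$. Also $\|h\|\le C\sqrt L$ on $\mathcal H$. Subtract from the sampled and full objectives their values at $h=0$. By (11), the expected maximum of their difference is at most $C\sqrt{L/m_L}$.

The sampled minimizer is thus $\delta^2$-optimal for (9), except with probability $C\delta^{-2}M^{-1/2}(L/S)^{1/4}$. For $M=C_\gamma$ these probabilities sum to at most $\gamma/4$, and $\sum_Lm_L\le C_\gamma S$.

For (P), read the origin to compute $\bar t$, and draw $m$ uniform samples of the grid, each with weight $N/m$. Rescale to $\|c\|=1$. A sample of $\mathcal J(Z)$ is $\operatorname{tr}(H_jZ)$, with $H_j$ Hermitian and $\mathbb E\|H_j\|^2\le4/N$. The matrix Rademacher bound [17] gives

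$$\mathbb E_\varepsilon\Big\|\sum_j\varepsilon_jH_j\Big\|\le\Big(2\log(2S)\sum_j\|H_j\|^2\Big)^{1/2}.$$

Apply (11) over the nuclear-norm ball, with $\zeta=|\cdot|$ and with $\zeta=(\cdot)_+$. Sampling changes $\chi$ and $\kappa$ by at most $C\sqrt{S\log S/m}$ in expectation.

For $m=\lceil C_\gamma S\log S\rceil$, both stay within a factor of two of the bounds in Theorem 2, except with probability $\gamma/4$. A smaller choice of $\delta$ absorbs these factors. Markov's inequality gives $\|\tilde A-A\|_\mu\le4\epsilon/\gamma$ except with probability $\gamma/4$. Theorem 1 now applies with $\eta=4\epsilon\bar t^{\,2}/\gamma$. ∎

*Noisy AF:* White noise can be much larger than the outer rows, but these rows are heavily oversampled in delay.

**Corollary 2.** *Let $\tilde b=\sqrt A+e$, where the entries of $e$ are independent centered Gaussians of variance $\sigma^2\|c\|^4/N$, so that the signal-to-noise ratio is $\sigma^{-2}$. There is $\sigma_0>0$, depending only on $\Lambda$ and $\gamma$, with the following property. For $0<\sigma\le\sigma_0$ and $S\ge S_0$, Algorithm 1, with the smoothing below in steps 1 and 2, gives $\operatorname{dist}(\hat W,c)\le C_\gamma\sigma\|c\|^2$ with probability at least $1-2\gamma$.*

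*Proof.* In the row $f=S-1-n$, the mean of $A$ lies between $n+1$ and $\Lambda^4(n+1)$. Replace this row of $\tilde b$ by its cyclic moving average over $\lceil\sigma^{2/3}N/(n+1)\rceil$ delays.

The row of $\sqrt A$ is the modulus of a polynomial of degree $n$, and each shift in the window changes its coefficients by a relative amount of at most $2\pi\sigma^{2/3}$. The bias thus has mean square at most $C\sigma^{4/3}(n+1)$.

The mean square $X_n$ of the averaged noise also has expectation at most $C\sigma^{4/3}(n+1)$. The $X_n$ are independent nonnegative Gaussian quadratic forms, so $\operatorname{Var}X_n\le2(\mathbb EX_n)^2$. Chebyshev's inequality at dyadic $L$ and at $L=S-1$ gives $\sum_{n<L}X_n\le C_\gamma\sigma^{4/3}L^2$ for all $L$, with probability at least $1-\gamma/2$.

By the Cauchy–Schwarz inequality, the squares of the smoothed amplitudes have relative error $C_\gamma\sigma^{2/3}$ on every strip. This is (N2) when $\sigma_0$ is small, and steps 1–3 use nothing else about the data.

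In step 4, use the unsmoothed $\tilde A=\tilde b^2$. By the Markov and Cauchy–Schwarz inequalities, it satisfies (N1) with $\epsilon=C_\gamma\sigma$, with probability at least $1-\gamma/2$. ∎

## V. Conclusion

The conditional exactness theorem of [1] has been strengthened to a stable recovery guarantee for random-phase pulses that assumes neither a certificate nor an anchor. The tolerated noise and its amplification are independent of the bandwidth, and $O(S\log S)$ samples suffice.

The analysis requires a known band with amplitudes bounded away from zero. Its constants are not optimized, and $\epsilon_0$ is not explicit because Lemma 3 uses compactness. White noise added to $A$ itself at a fixed signal-to-noise ratio, as in the experiments of [1], violates (N2) for large $S$. Theorems 1 and 2 still apply to that model once an anchor is given, but computing one is left open.
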